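# Sharp variance limits for Estimating Gaussian Normalizing Constants via Density Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petris and Tardella (2007) estimate a normalizing constant from posterior draws by perturbing the unnormalized density so that its mass grows by a known amount. We study the best accuracy of this device, under independent sampling, for centered normal targets on $\mathbb R^n$ whose precision matrix is only known to be within $\delta$ of the identity. We allow perturbations of order $d$: signed superpositions, of any length, of terms that each involve $d$ values of the density. The original perturbation has order one.

The least worst-case relative second moment is at most $(1-\varepsilon^2)^{-n/2}$, where $1/\varepsilon$ is the Chebyshev polynomial of degree $d+1$ evaluated at $1/\delta$. We prove a lower bound matching this up to a factor $25(1+n\varepsilon^2)^{2d+3}$. It holds for all $d\ge1$ when the condition number is at most 4, and for any condition number once $d$ is large enough. For fixed $d$, bounded variance is possible exactly when $\delta=O(n^{-1/(2d+2)})$. The original estimator does not improve on the exponential rate of order zero, and no rule using a bounded number of evaluations per draw avoids a second moment of size $\exp(\Omega(n\delta^2))$.

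**Key Words:** Normalizing constant; Generalized Harmonic Mean; Inflated Density Ratio; Minimax variance; Chebyshev polynomials; Interlacing eigenvalues.

## 1 Introduction

A recurring task in Bayesian computation is to recover

$$c=\int_{\mathbb R^n} g(\theta)\,d\theta \tag{1}$$

from a sample with density $\tilde g=g/c$ and from evaluations of $g$. The harmonic mean of Newton and Raftery (1994) and its generalization by Gelfand and Dey (1994) rely on an auxiliary function whose integral is known. They are accurate when that function resembles $\tilde g$. Petris and Tardella (2007) proposed to build it from $g$ itself. They push $g$ away from the origin by a volume preserving map, fill the resulting hole, and subtract $g$. The method, now called the Inflated Density Ratio (IDR), was developed further by Arima and Tardella (2010) and Wang et al. (2018, 2020).

In applications the target is first standardized, and this step is never exact. For a normal target with exactly known mean and covariance, Metodiev et al. (2023) show that a fixed uniform auxiliary density already has relative variance of order $\sqrt n$. The attraction of an auxiliary function built from $g$ is that it might correct the errors left by the standardization. We determine how large this correction can be for normal targets. To our knowledge no minimax result for this family of estimators was available.

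Section 2 defines the order of a perturbation. Section 3 shows that the IDR makes essentially no correction in the worst case, and constructs perturbations that do much better. Section 4 contains the main result, a matching lower bound under an explicit condition on the order and the condition number. Section 5 bounds the cost in evaluations of $g$, and Section 6 discusses related work.

## 2 Generalized harmonic means and perturbations of finite order

**Generalized Harmonic Mean (GHM)**

Scale the positive function $g$ so that $g(0)=1$. A *scheme* assigns to $g$ a possibly signed function $h_g$ with integral one. For $\theta_1,\dots,\theta_T$ i.i.d. from $\tilde g$, the average of $h_g(\theta_t)/g(\theta_t)$ is unbiased for $1/c$. Its relative variance is $(R-1)/T$, where

$$R(h,g)=\int \frac{h_g(\theta)^2}{\tilde g(\theta)}\,d\theta\ \ge 1. \tag{2}$$

The same quantity is the asymptotic relative variance of the reciprocal of the average, which estimates $c$.

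**Inflated Density Ratio (IDR)**

Let $k$ be the volume of a ball of radius $r$. The scheme of Petris and Tardella is

$$h_g=\frac{g_P-g}{k},\qquad 
g_P(\theta)=\begin{cases}1,&|\theta|\le r,\\ g\big((1-r^n/|\theta|^n)^{1/n}\,\theta\big),&|\theta|>r.\end{cases} \tag{3}$$

**Perturbations of order $d$**

For $0<\delta<1$ let $\mathcal A_\delta$ be the set of symmetric $n\times n$ matrices with spectrum in $[1-\delta,1+\delta]$, and put $\kappa=(1+\delta)/(1-\delta)$. Write $g_A(\theta)=\exp(-\theta^\top A\theta/2)$ and $h_A=h_{g_A}$. The $N(0,\Sigma)$ density is denoted by $\varphi_\Sigma$.

Each term of (3) involves a single value of $g$. The natural extension is

$$h_g(\theta)=\sum_\nu F_\nu\big(\theta,\,g(y_{\nu1}),\dots,g(y_{\nu d})\big), \tag{4}$$

where the functions $F_\nu$ are arbitrary and the points $y_{\nu i}$ may depend on $\theta$.

To include integrals and limits of such sums we use a dual definition. Call a finite signed measure $\sigma$ on $\mathcal A_\delta$ *$d$-null* if

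$$\int F\big(g_A(y_1),\dots,g_A(y_d)\big)\,\sigma(dA)=0$$

for all $y_1,\dots,y_d$ and all bounded Borel $F$. A scheme has *order $d$* if the following two assumptions hold.

**P1** The map $(A,\theta)\mapsto h_A(\theta)$ is Borel, and $\int h_A=1$ for every $A\in\mathcal A_\delta$.

**P2** For every $\theta$, the function $A\mapsto h_A(\theta)$ is bounded and has zero integral against every $d$-null measure.

Sums (4) with terms bounded in $A$ satisfy P2. The property is preserved by absolutely convergent integrals and by bounded pointwise limits. In particular, order one contains all fixed linear differential operators applied to $g$. Order zero means that $h_A$ does not depend on $A$, as in Gelfand and Dey (1994).

Our object of study is

$$R_d(n,\delta)=\inf_{h\text{ of order }d}\ \sup_{A\in\mathcal A_\delta}R(h,g_A). \tag{5}$$

It is nonincreasing in $d$ and nondecreasing in $\delta$.

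**Remark 1.** *Neither the number of terms in (4) nor the size of their coefficients is restricted. Unit mass is required only for normal targets, so our lower bounds also hold for every larger class of targets.*

## 3 Error of the inflated density estimator and construction of better perturbations

If $\Sigma$ commutes with $A$ and $A\Sigma$ has spectrum in $(0,2)$, a Gaussian integral gives

$$\int\varphi_\Sigma^2/\tilde g_A=\det\big(I-(I-A\Sigma)^2\big)^{-1/2}. \tag{6}$$

The fixed choice $h=\varphi_I$ therefore has worst-case value $(1-\delta^2)^{-n/2}$. Inflation can improve on this by at most a factor independent of $n$.

**Theorem 1.** *For every $n$ and $\delta$ there is an $A\in\mathcal A_\delta$ such that, for every radius $r$, the scheme (3) satisfies*

$$R(h,g_A)\ \ge\ e^{-3(\kappa-1)^2/8}\,(1-\delta^2)^{-n/2}.$$

Proof - Let $S$ be the area of the unit sphere. For every unit vector $\omega$,

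$$\int_0^\infty h_A(t\omega)\,t^{n-1}dt=\frac1S,\qquad 
\int_0^\infty \tilde g_A(t\omega)\,t^{n-1}dt=\frac{(\det A)^{1/2}}{S\,(\omega^\top A\omega)^{n/2}}.$$

Cauchy–Schwarz on each ray gives $R\ge(\det A)^{-1/2}E(\zeta^\top A\zeta)^{n/2}$, with $\zeta$ uniform on the sphere. The direction $\omega$ of $A^{1/2}\zeta$ has density $(\det A)^{-1/2}(\omega^\top A^{-1}\omega)^{-n/2}$ with respect to the uniform law. Hence

$$R\ \ge\ E\big[(\omega^\top A\omega)^{n/2}(\omega^\top A^{-1}\omega)^{n/2}\big],$$

a bound that does not involve $r$.

Take $A$ diagonal with entries $a_i=1+\delta s_i$, where $s_i=\pm1$. The bound becomes

$$(1-\delta^2)^{-n/2}E(1-\delta^2b^2)^{n/2},\qquad b=\frac{\sum_i s_ia_i\zeta_i^2}{\sum_i a_i\zeta_i^2}.$$

Now average over independent signs with $P(s_i=1)=(1-\delta)/2$. Then $s_ia_i$ has mean zero and variance $1-\delta^2$. The denominator of $b$ is at least $1-\delta$, and $E\sum_i\zeta_i^4=3/(n+2)$. Thus $Eb^2\le3\kappa/n$. Jensen's inequality yields

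$$E(1-\delta^2b^2)^{n/2}\ge\exp\Big(-\frac{n\delta^2Eb^2}{2(1-\delta^2)}\Big)\ge e^{-3(\kappa-1)^2/8}.$$

Some choice of signs attains at least the average. ⋄

**Example.** A linear perturbation can do much better. Extend $u(\theta)=g(\theta)e^{\theta^\top\theta/2}$ to complex arguments and set

$$h_g(\theta)=\varphi_I(\theta)\,E\,u(\theta+\mathrm iZ),\qquad Z\sim N(0,I).$$

For $g=g_A$ direct integration gives $h_A=\varphi_{2I-A}$. The matrix $2I-A$ is one Newton step from $I$ towards $A^{-1}$, and (6) gives $R\le(1-\delta^4)^{-n/2}$. The standardization error has been squared.

We now optimize this idea and remove the complex arguments. Let $\mathcal T_{d+1}$ be the Chebyshev polynomial of degree $d+1$, and put

$$\varepsilon=\frac1{\mathcal T_{d+1}(1/\delta)}=\frac{2\rho^{d+1}}{1+\rho^{2d+2}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{7}$$

As in Chebyshev iteration (Golub and Varga, 1961), define a polynomial $p$ of degree $d$ by

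$$1-a\,p(a)=\varepsilon\,\mathcal T_{d+1}\big((1-a)/\delta\big). \tag{8}$$

**Theorem 2.** *For all $n$, $d$ and $\delta$,*

$$R_d(n,\delta)\le(1-\varepsilon^2)^{-n/2}.$$

*This bound is achieved, up to an arbitrarily small error, by schemes that are polynomials of degree at most $d$ in finitely many values of $g$. These schemes have unit mass and finite variance for every positive continuous integrable $g$.*

Proof - By (8), $\|I-Ap(A)\|\le\varepsilon$ on $\mathcal A_\delta$. By (6), the choice $h_A=\varphi_{p(A)}$ then meets the stated bound.

We first show that, for fixed $\theta$, the function $A\mapsto\varphi_{p(A)}(\theta)$ is a uniform limit of linear combinations of products $g_A(y_1)\cdots g_A(y_d)$. By Hahn–Banach it is enough to show that it is annihilated by every finite signed measure $\sigma$ that annihilates these products.

Fix a subspace of dimension at most $d$. The products include $\exp(-\operatorname{tr}(AY)/2)$ for all positive semidefinite $Y$ with range in that subspace. By Stone–Weierstrass, $\sigma$ annihilates every continuous function of the restriction of the quadratic form $A$ to the subspace.

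Let $b=\lfloor d/2\rfloor$ and write $p(a)=\sum_i p_ia^i$, with $p_{2b+1}=0$ when $d$ is even. For vectors $x_0=\xi,x_1,\dots,x_b$ put

$$Q(x,A)=\sum_{i=0}^{2b}p_i\,x_{\lfloor i/2\rfloor}^\top x_{\lceil i/2\rceil}+p_{2b+1}\,x_b^\top Ax_b .$$

This equals $\xi^\top p(A)\xi$ when $x_i=A^i\xi$. For $s>0$ consider the function

$$A\mapsto e^{-|Q(x,A)|/2}\prod_{i=1}^b\varphi_{sI}(x_i-Ax_{i-1}).$$

Write the $i$th normal density as a Fourier integral in a variable $z_i$. The integrand depends only on the restriction of the form $A$ to the span of $z_1,\dots,z_b,x_0,\dots,x_{b-1}$, together with $x_b$ when $d$ is odd. These are $d$ vectors, so $\sigma$ annihilates the function.

Integrate over $x_1,\dots,x_b$ and let $s\to0$. By bounded convergence, $\sigma$ annihilates $\exp(-\xi^\top p(A)\xi/2)$. Fourier inversion in $\xi$ shows that it annihilates $\varphi_{p(A)}(\theta)$, as required.

Next take a ball $B$ and $\eta>0$. Split $B$ into finitely many small cells and use the approximation at one point of each cell. By uniform continuity we obtain a polynomial rule $h^0_g$, vanishing outside $B$, with $|h^0_A-\varphi_{p(A)}|\le\eta$ on $B$ for all $A\in\mathcal A_\delta$. Let $u_0$ be the uniform density on the unit ball and set

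$$h_g=h_g^0+\Big(1-\int h_g^0\Big)u_0 .$$

This rule still has degree at most $d$. For every $g$ it is bounded, has compact support and has unit mass. Choosing first $B$ large and then $\eta$ small makes $h_A-\varphi_{p(A)}$ arbitrarily small in $L^2(1/\tilde g_A)$, uniformly on $\mathcal A_\delta$. ⋄

## 4 Investigation of the best perturbation of a given order

The class (4) is far larger than the family just constructed. Its members can be signed, non-Gaussian, and sensitive to the whole spectrum of $A$. Under the following condition, none of this improves the exponential rate.

**Theorem 3.** *Suppose that*

$$5(d+1)\sqrt\kappa\,\varepsilon^2\le1. \tag{9}$$

*Then, for every $n$,*

$$\frac{(1-\varepsilon^2)^{-n/2}}{25\,(1+n\varepsilon^2)^{2d+3}}\ \le\ R_d(n,\delta)\ \le\ (1-\varepsilon^2)^{-n/2}. \tag{10}$$

By (7), condition (9) holds for any given $\kappa$ once $d$ is large. If $\kappa\le4$, then $\varepsilon\le2\cdot3^{-(d+1)}$, and (9) holds for every $d\ge1$.

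The upper bound is Theorem 2. For the lower bound we find an exact linear relation that every scheme of order $d$ obeys and that the normalized densities $\tilde g_A$ violate. We then amplify the violation by iterating the relation.

### 4.1 A linear relation among normal targets

For $i=0,\dots,d+1$ put

$$a_i=1-\delta\cos\frac{i\pi}{d+1},\qquad w_i=\prod_{i'\ne i}(a_i-a_{i'})^{-1}.$$

Up to a scalar, $w$ is the only vector such that $\sum_iw_iP(a_i)=0$ for all polynomials $P$ of degree at most $d$. By discrete orthogonality of cosines, $w_i$ is proportional to $(-1)^i\tau_i$, where $\tau_0=\tau_{d+1}=1/2$ and $\tau_i=1$ otherwise. Define

$$q_i=\frac{\tau_i/a_i}{\sum_{i'}\tau_{i'}/a_{i'}},\qquad v_i=(-1)^iq_i ,$$

so that $v_i$ is proportional to $w_i/a_i$.

**Lemma 1.** *We have $\sum_iv_i=\varepsilon$. Under (9), $q_i\ge2\varepsilon^2$ for all $i$.*

Proof - We have $\sum_iv_ia_ip(a_i)=0$, and $1-a_ip(a_i)=(-1)^i\varepsilon$ by (8). Therefore $\sum_iv_i=\varepsilon\sum_iq_i=\varepsilon$.

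Next average the Poisson kernel expansion

$$\frac1{1-\delta\cos t}=\frac1{\sqrt{1-\delta^2}}\sum_{\nu\in\mathbb Z}\rho^{|\nu|}\cos\nu t$$

over the $2d+2$ multiples of $\pi/(d+1)$ in $[0,2\pi)$. This gives

$$\sum_i\frac{\tau_i}{a_i}=\frac{d+1}{\sqrt{1-\delta^2}}\cdot\frac{1+\rho^{2d+2}}{1-\rho^{2d+2}}=\frac{d+1}{\sqrt{(1-\delta^2)(1-\varepsilon^2)}}.$$

Since $\tau_i/a_i\ge1/(2(1+\delta))$, we get $q_i\ge\sqrt{1-\varepsilon^2}/(2(d+1)\sqrt\kappa)$. Condition (9) implies $\varepsilon^2\le1/5$ and hence $q_i\ge\frac52\varepsilon^2\sqrt{4/5}\ge2\varepsilon^2$. ⋄

We use one known result on random matrices (Baryshnikov, 2001). Let $U$ be a Haar unitary matrix of size $d+1$, and let $\lambda_0<\dots<\lambda_d$. The ordered eigenvalues of the upper left $d\times d$ corner of $U\operatorname{diag}(\lambda)U^*$ have density

$$d!\,\frac{\Delta(\mu)}{\Delta(\lambda)}\,\mathbf 1\{\lambda_0<\mu_1<\lambda_1<\dots<\mu_d<\lambda_d\}, \tag{11}$$

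where $\Delta(x)=\prod_{i<i'}(x_{i'}-x_i)$.

**Lemma 2.** *Let $a^{(i)}$ be the list $a_0,\dots,a_{d+1}$ with $a_i$ omitted, and put $H_i=U\operatorname{diag}(a^{(i)})U^*$. If $\mathcal L_i$ is the law of the $d\times d$ corner of $H_i$, then*

$$\sum_iw_i\mathcal L_i=0.$$

Proof - For $d=0$ this says that $w_0+w_1=0$. For $d\ge1$ each $\mathcal L_i$ is unitarily invariant, so it is enough to compare the eigenvalue densities.

We have $w_i/\Delta(a^{(i)})=(-1)^{d+1-i}/\Delta(a)$. By (11) it remains to check that, for almost every $\mu$,

$$\sum_i(-1)^i\,\mathbf 1\{\mu\text{ interlaces }a^{(i)}\}=0.$$

The nodes $a_0,\dots,a_{d+1}$ bound $d+1$ consecutive intervals. The $d$ points of $\mu$ interlace $a^{(i)}$ exactly when they occupy $d$ distinct intervals and the empty interval has $a_i$ as an endpoint. So either no index contributes, or two consecutive indices contribute and cancel. ⋄

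### 4.2 From the linear relation to a variance inequality

Fix a scheme of order $d$ with $R=\sup_AR(h,g_A)<\infty$, and put $M=\lfloor n/2\rfloor$. Identify $\mathbb R^{2M}$ with $\mathbb C^M$, so that Hermitian matrices become real symmetric matrices. If $n$ is odd, we use only matrices $A\oplus1$. The last coordinate of $\theta$ is then held fixed when P2 is applied, and is averaged under its standard normal law in (12) below. We omit it from the notation.

Let $N=(N_0,\dots,N_{d+1})$ have positive integer entries with sum $|N|=M$. Take a Hermitian $A$ in which $a_i$ has multiplicity $N_i$, with spectral projections $\Pi_i$. Put $u_i=a_i|\Pi_i\theta|^2/2$. Then

$$\tilde g_A(\theta)=(2\pi)^{-M}\prod_ia_i^{N_i}e^{-u_i}.$$

Under this density the vector $u$ has the product Gamma density

$$\gamma_N(u)=\prod_i\frac{u_i^{N_i-1}e^{-u_i}}{(N_i-1)!}.$$

The pairs $(A,\theta)$ with given $(N,u)$ form a single orbit of the unitary group. With $dV$ denoting Haar probability measure, we may therefore define

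$$f(N,u)=\int\frac{h_{VAV^*}(V\theta)}{\tilde g_A(\theta)}\,dV. \tag{12}$$

This is the conditional expectation of $h_A(\theta)/\tilde g_A(\theta)$ given $u$, when $A$ is uniform on its orbit and $\theta\sim\tilde g_A$. So the integral converges absolutely for almost every $u$, and

$$\int f(N,u)\gamma_N(u)\,du=1,\qquad\int f(N,u)^2\gamma_N(u)\,du\le R. \tag{13}$$

Write $e_i$ for the coordinate vectors of $\mathbb Z^{d+2}$.

**Lemma 3.** *If $|N|=M+1$ and all $N_i\ge2$, then for almost every $u$*

$$\sum_iv_i\,f(N-e_i,u)=0.$$

Proof - Let $D$ be a diagonal matrix of size $M-d-1$ in which each $a_i$ has multiplicity $N_i-1\ge1$. Choose $\theta=(\theta',0)$, supported on the block of $D$, with the prescribed values $u_i$. For every realization of $H_i$, the pair $(D\oplus H_i,\theta)$ has invariants $(N-e_i,u)$.

Fix a unitary $V$ and points $y_1,\dots,y_d$. The components of the vectors $V^*y_1,\dots,V^*y_d$ in the last block lie in a complex subspace of dimension $d$. So the values at $y_1,\dots,y_d$ of the target with matrix $V(D\oplus H_i)V^*$ depend on $H_i$ only through its compression to that subspace. By unitary invariance and Lemma 2, the measure

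$$\sum_iw_i\operatorname{Law}\big(V(D\oplus H_i)V^*\big)$$

is $d$-null. Assumption P2 now gives

$$\sum_iw_i\,E\,h_{V(D\oplus H_i)V^*}(V\theta)=0.$$

Integrate over $V$, which is legitimate for almost every $u$. The value $\tilde g_{D\oplus H_i}(\theta)$ equals $1/a_i$ times a factor independent of $i$. Hence $\sum_i(w_i/a_i)f(N-e_i,u)=0$. ⋄

The next step is a higher-order information inequality in the manner of Bhattacharyya (1946). For a multi-index $\ell$ with $|\ell|=j$, write $\binom j\ell$ for the multinomial coefficient and $q^\ell=\prod_iq_i^{\ell_i}$.

**Lemma 4.** *Let $j\ge1$, $|N|=M+j$ and $N_i\ge j+1$ for all $i$. Then*

$$\varepsilon^j\le\sqrt R\,\sum_{|\ell|=j}t_\ell,\qquad 
t_\ell=\binom j\ell q^\ell\prod_i\binom{N_i-1}{\ell_i}^{-1/2}. \tag{14}$$

Proof - Put $J(N',N'')=\int f(N',u)\gamma_{N''}(u)\,du$. This is finite when $|N'|=M$ and $N''\ge N'$ coordinatewise, by (13) and because $\gamma_{N''}/\gamma_{N'}$ is a monomial. Let $X_i$ be the operator that lowers $N'$ by $e_i$, and let $Y_i$ lower $N''$ by $e_i$. We evaluate

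$$\Big(\sum_iv_iX_iY_i-\sum_iv_iX_i\Big)^jJ$$

at $(N,N)$ in two ways. Every term of its expansion is a value of $J$ in the range just described.

First use the binomial theorem. Each term containing the factor $\sum_iv_iX_i$ vanishes by Lemma 3, since after the other $j-1$ shifts all entries of $N'$ are still at least 2. By (13) and Lemma 1, the remaining term is

$$\sum_{|\ell|=j}\binom j\ell v^\ell J(N-\ell,N-\ell)=\varepsilon^j.$$

Second, use $\partial_i\gamma_{N''}=\gamma_{N''-e_i}-\gamma_{N''}$, which holds when $N''_i\ge2$. It shows that $Y_i-1$ differentiates the Gamma density. Comparing the two evaluations gives

$$\varepsilon^j=\sum_{|\ell|=j}\binom j\ell v^\ell\int f(N-\ell,u)\,\partial^\ell\gamma_N(u)\,du. \tag{15}$$

In one variable, Rodrigues' formula reads $\gamma_s^{(l)}=\binom{s-1}{l}^{-1}L_l^{(s-l-1)}\gamma_{s-l}$. The Laguerre polynomial appearing here has squared norm $\binom{s-1}{l}$ under $\gamma_{s-l}$. Consequently

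$$\int\frac{(\partial^\ell\gamma_N)^2}{\gamma_{N-\ell}}\,du=\prod_i\binom{N_i-1}{\ell_i}^{-1}.$$

Apply Cauchy–Schwarz and (13) to each term of (15). ⋄

Proof of Theorem 3 - Put $L=M-2(d+2)$. Using (9) and $-\log(1-\varepsilon^2)\le\frac54\varepsilon^2$, we have

$$(1-\varepsilon^2)^{-(n/2-L)}\le\exp\Big(\tfrac54\big(2d+\tfrac92\big)\varepsilon^2\Big)\le e^{9/8}. \tag{16}$$

Let $j=\lfloor L\varepsilon^2/(1-\varepsilon^2)\rfloor$. If $j\le0$, then $(1-\varepsilon^2)^{-L}\le e$. In that case the left side of (10) is less than one and there is nothing to prove.

Suppose then that $j\ge1$. Put $K=L+j$ and $s=j/K$, so that $s\le\varepsilon^2$. Since

$$\sum_i\lceil Kq_i\rceil\le K+d+2=M+j-(d+2),$$

we can choose $N$ with $|N|=M+j$ and $N_i-1\ge Kq_i$. Lemma 1 gives $Kq_i\ge2j$, so Lemma 4 applies.

We now bound $t_\ell$ uniformly in $\ell$. From $N_i-1\ge Kq_i$ we obtain

$$t_\ell^2\le\frac{j!}{K^j}\binom j\ell q^\ell\prod_i\prod_{\nu=0}^{\ell_i-1}\Big(1-\frac{\nu}{Kq_i}\Big)^{-1}.$$

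Let $\Lambda(x)=x\log x-x+1$ and $x_i=\ell_i/(jq_i)$. Then $\sum_iq_ix_i=1$ and $sx_i\le1/2$. The inequality $\binom j\ell\prod_i(\ell_i/j)^{\ell_i}\le1$ gives

$$\binom j\ell q^\ell\le\exp\Big(-j\sum_iq_i\Lambda(x_i)\Big).$$

Comparison with an integral gives

$$-\sum_{\nu=0}^{\ell_i-1}\log\Big(1-\frac\nu{Kq_i}\Big)\le Kq_i\,\Lambda(1-sx_i).$$

Together these yield

$$t_\ell^2\le\frac{j!}{K^j}\exp\Big(K\sum_iq_iG(x_i)\Big),\qquad G(x)=\Lambda(1-sx)-s\Lambda(x).$$

We have $G''(x)=s(2sx-1)/(x(1-sx))$, so $G$ is concave on $[0,1/(2s)]$. By Jensen's inequality the exponent is at most $KG(1)=j+L\log(1-s)$. With $j!\le e\sqrt j\,(j/e)^j$ we conclude that

$$t_\ell^2\le e\sqrt j\,s^j(1-s)^L .$$

The sum in (14) has at most $(j+1)^{d+1}$ terms, and $s\le\varepsilon^2$. Hence

$$R\ge\frac{(1-s)^{-L}}{e\,(j+1)^{2d+3}}.$$

The choice of $j$ gives $j\le n\varepsilon^2$ and

$$(1-s)^{-L}=\Big(1+\frac jL\Big)^L\ge e^{-1}\Big(1+\frac{j+1}L\Big)^L\ge e^{-1}(1-\varepsilon^2)^{-L}.$$

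Combining these bounds with (16) and $e^{25/8}<25$ proves (10). ⋄

### 4.3 Consequences in high dimension

**Corollary 1.**

*(i) For fixed $d$ and $\delta$ satisfying (9),*

$$\lim_{n\to\infty}R_d(n,\delta)^{1/n}=\frac{1+\rho^{2d+2}}{1-\rho^{2d+2}}.$$

*For any fixed $d$ and $\delta$, with or without (9), $R_d(n,\delta)$ grows exponentially in $n$.*

*(ii) For fixed $d$, the sequence $R_d(n,\delta_n)$ is bounded if and only if $\delta_n=O(n^{-1/(2d+2)})$.*

*(iii) For any fixed $\delta$, the least order $d_n$ with $R_{d_n}(n,\delta)\le2$ satisfies*

$$d_n\sim\frac{\log n}{2\log(1/\rho)}.$$

Proof - The limit in (i) follows from (7) and (10). For the second claim in (i), decrease $\delta$ until (9) holds.

For (ii), note that $2^{-d}\delta^{d+1}\le\varepsilon\le\delta^{d+1}$. Sufficiency follows from Theorem 2. If $n\delta_n^{2d+2}$ is unbounded, pass to a subsequence and decrease $\delta_n$ so that $\delta_n\to0$ while $n\varepsilon^2\to\infty$. The lower bound in (10) then applies and diverges.

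For (iii), fix $0<\eta<1$ and take $d=\lfloor(1\pm\eta)\log n/(2\log(1/\rho))\rfloor$. Then $n\varepsilon^2$ has order $n^{\mp\eta}$, and (9) holds for large $n$. By (10), $R_d$ tends to one for the upper sign and to infinity for the lower sign. Monotonicity in $d$ completes the proof. ⋄

Thus the best linear perturbation tolerates a standardization error of order $n^{-1/4}$ and no more. By Theorem 1, the IDR cannot tolerate more than order $n^{-1/2}$. Table 1 shows the size of the gap.

| order $d$ | $\varepsilon$ | $n=100$ | $n=1000$ | $n=10000$ |
|---|---|---|---|---|
| 0 | 1/3 | 361 | $3.8\times10^{25}$ | $5.8\times10^{255}$ |
| 1 | 1/17 | 1.19 | 5.66 | $3.4\times10^{7}$ |
| 2 | 1/99 | 1.005 | 1.05 | 1.67 |

Table 1: *The upper bound $(1-\varepsilon^2)^{-n/2}$ for $\kappa=2$. Whatever its radius, the IDR has worst-case value at least 0.68 times the first row.*

## 5 The cost in evaluations of the density

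The IDR uses at most two evaluations per draw, whereas Theorem 2 puts no limit on their number. We now show that the passage from $n\delta^2$ to $n\delta^4$ in the exponent requires many evaluations. The argument is a two-prior version of the bound of Chapman and Robbins (1951).

**Theorem 4.** *There are absolute constants $\alpha,\beta>0$ with the following property. Suppose that a scheme satisfies P1 and computes each value $h_g(\theta)$ by a measurable rule from at most $m$ adaptively chosen evaluations of $g$. Then*

$$R=\sup_{A\in\mathcal A_\delta}R(h,g_A)\ge\exp\big(\alpha n\delta^2-\beta(m+1)\big).$$

Proof - Put $m'=m+1$. After adjusting the constants we may assume that $\delta\le1/2$, that $m'\le n$ and that $n$ is large. Write $A=I+B$. An evaluation at $y$ measures the Frobenius inner product $\langle B,yy^\top\rangle$.

Fix $\theta\ne0$ and add $\theta$ as the first evaluation point. Drop redundant evaluations and add unused ones, so that there are exactly $m'$ linearly independent measurements. Gram–Schmidt turns the answers into a vector $z\in\mathbb R^{m'}$ with $z_1=\theta^\top B\theta/|\theta|^2$, and we can write $h_A(\theta)=H(\theta,z)$.

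Let $W$ be a standard Gaussian symmetric matrix for the Frobenius norm, so that $E\|W\|\le2\sqrt n$. If $B=tW$, successive conditioning shows that $z$ has the $N(0,t^2I)$ density, which we denote by $\phi_t$. Moreover, given $z$,

$$B=B_z+tW_z .$$

Here $B_z$ has rank at most $m'$ and Frobenius norm $|z|$, and $W_z$ is standard Gaussian on the orthogonal complement of the measured directions. Put

$$\sigma=\frac{\delta}{16\sqrt n},\qquad \mathcal Z=\{|z|\le\delta/2\},\qquad \psi(\theta,z)=(2\pi)^{-n/2}e^{-(1+z_1)|\theta|^2/2},$$

so that $\tilde g_A(\theta)=(\det A)^{1/2}\psi(\theta,z)$.

First take $t=\sigma$. By Jensen's inequality $E\|W_z\|\le2\sqrt n$, and $\|W_z\|_F^2$ is chi-square with at least $n(n-1)/2$ degrees of freedom. By Markov's inequality and symmetry, the event

$$\|W_z\|\le8\sqrt n,\qquad\|W_z\|_F^2\ge n^2/4,\qquad\operatorname{tr}W_z\le0$$

has conditional probability at least $1/4$. On this event, for $z\in\mathcal Z$, we have $A\in\mathcal A_\delta$. The inequality $\log(1+x)\le x-x^2/4$ for $|x|<1$ also gives $-\frac12\log\det A\ge\sigma^2n^2/32-m'$. Therefore

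$$R\ge\tfrac14e^{\sigma^2n^2/32-m'}\int\!\!\int_{\mathcal Z}\frac{H^2}{\psi}\,\phi_\sigma\,dz\,d\theta. \tag{17}$$

Now take $t=\sigma/8$. The event $\{A\in\mathcal A_\delta\}$ has probability at least $1/2$, so P1 gives

$$\tfrac12\le\int E\big[|h_A(\theta)|\,\mathbf 1\{A\in\mathcal A_\delta\}\big]\,d\theta=I_1+I_2,$$

where $I_1$ and $I_2$ are the contributions of $z\in\mathcal Z$ and $z\notin\mathcal Z$.

On $\mathcal A_\delta$ we have $\tilde g_A\le3^{n/2}\varphi_{I/(1-\delta)}$. Cauchy–Schwarz then gives

$$I_2^2\le R\,3^{n/2}P(\chi_n^2>64^2n)\le Re^{-n}.$$

For $I_1$, note that $\phi_t/\phi_\sigma\le8^{m'}$, and that $\int\psi\,d\theta=(1+z_1)^{-n/2}\le e^{n|z_1|}$ on $\mathcal Z$. Hence

$$\int\!\!\int_{\mathcal Z}\psi\,\frac{\phi_t^2}{\phi_\sigma}\,dz\,d\theta\le2\cdot8^{m'}e^{\sigma^2n^2/128}.$$

By Cauchy–Schwarz and (17),

$$I_1^2\le8R\,(8e)^{m'}e^{-3\sigma^2n^2/128}.$$

One of $I_1,I_2$ is at least $1/4$, and $\sigma^2n^2=n\delta^2/256$. The claim follows. ⋄

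## 6 Connections with other methods and lower bounds

**Other modifications of the GHM**

Petris and Tardella (2007) relate the limit $k\to0$ of (3) to path sampling. This limit has order one, and so does any fixed combination of finitely many radii. Order one is also preserved by averaging over fixed reflections, as in the warp transformations of Meng and Schilling (2002), and by adding Stein control variates $\operatorname{div}(g\,b)$ with a fixed vector field $b$ (Oates et al., 2017). Theorem 3 covers all of these, in any combination.

It does not cover rules that refit their coefficients to the target. Nor does it cover rules that divide by a mass depending on $g$, such as the partition weighted kernel estimator of Wang et al. (2018). Some restriction is necessary, because $n(n+1)/2$ evaluations determine $A$ and hence $c$. Our results measure what a perturbation can correct once the fitting has stopped.

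**Query lower bounds and random matrices**

For large $\kappa$, the order in Corollary 1(iii) is about $\frac14\sqrt\kappa\log n$. The same scale appears, up to constants, in lower bounds on the number of matrix–vector products needed to sample a normal distribution (Chewi et al., 2023; Zhou and Suzuki, 2026). Those results concern algorithms with a limited number of queries. Theorem 3 allows unlimited signed superposition and identifies the exact exponential rate of the variance.

Formula (11) is classical, and Olshanski (2013) develops its connection with splines and divided differences. Lemma 2 is a short consequence of it. The new steps are to apply that relation orthogonally to the draw in Lemma 3, and to iterate it in Lemma 4.

We have not determined whether the limit in Corollary 1(i) remains valid when (9) fails. There we prove only the upper bound of Theorem 2 and exponential growth.
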